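# A dichotomy for random knapsack problems with analytically correlated profits and weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random 0–1 Knapsack Problems in which the profit of an item may be completely determined by its weight. Earlier polynomial bounds on the number of undominated states need independent noise in the profits or weights, and do not apply to such problems.

Let the profit and the weights of each item be fixed nonconstant analytic functions of a random parameter, and let the parameters of the $n$ items be independent with densities at most $\phi$. We prove a dichotomy for any fixed number of constraints. If the functions satisfy a linear relation of the strongly correlated kind, then uniform parameters and unrounded coefficients give $2^{\Omega(\sqrt n)}$ undominated states with high probability. Otherwise every fixed moment of the number of undominated states is polynomial in $n$ and $\phi$. This upper bound permits arbitrary side constraints fixed in advance, and rounding to any number of digits. In particular, dynamic programming solves Pisinger's circle instances in an expected number of arithmetic operations that is polynomial in $n$, whatever the coefficient range.

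For a single constraint and a profit function of bounded slope whose second derivative has magnitude at least $\kappa\in(0,1]$, the expected number of undominated states is $O(n^3\phi^2\kappa^{-1}\log(2n\phi/\kappa))$.

*Keywords:* Knapsack Problem; Correlated Instances; Dynamic Programming; Dominance; Smoothed Analysis

## 1. Introduction

Hard test instances of the Knapsack Problem are traditionally made by tying the profits to the weights. In the Strongly Correlated Knapsack Problem the weights $w_j$ are random and $p_j=w_j+k$. Pisinger [11] exploited this relation: a surrogate relaxation of the capacity constraint and a cardinality constraint turns the problem into a Subset-sum Problem. He later proposed further hard classes [12], among them the circle instances, where the points $(w_j,p_j)$ lie on an ellipse. This raises the question of which relations between profit and weight really make a random problem hard.

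The closest earlier work is that of Beier and Vöcking [2]. They proved that the dynamic programming algorithm of Nemhauser and Ullmann [10] has expected polynomial running time when the profits are perturbed independently of the weights. For noise of width $\sigma$, the expected number of undominated states is $O(n^2/\sigma)$ [1]. Röglin and Teng [14], Moitra and O'Donnell [8], and Brunsch and Röglin [4] obtained polynomial bounds for any fixed number of criteria. These results allow one criterion to be arbitrary, but they need bounded densities for the others once that criterion is fixed. They give no bound when $p_j=f(w_j)$. Pseudopolynomial algorithms do apply, and they have recently been improved both for Subset-sum [6,7] and for general profits [15], but their bounds grow as a power of the coefficient range.

This paper shows that no independent noise is needed. Among analytic relations, the only ones that produce superpolynomially many undominated states are the linear relations of the strongly correlated kind. With one constraint, these are exactly the relations $p=\lambda w+k$ with $\lambda>0$. Up to scaling, they are the strongly correlated, inverse strongly correlated and Subset-sum problems treated in [11]. To our knowledge, no polynomial bound independent of the coefficient range was previously known even for a parabolic relation.

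Section 2 states the dichotomy. Section 3 proves a general bound on the number of undominated states by following them through successively finer grids. Section 4 applies this bound to analytic relations, and Section 5 gives the lower bound for strongly correlated problems. Section 6 treats concave and convex profit functions, where analyticity can be dropped. The algorithmic consequences are derived in Section 7, and Section 8 discusses what remains open.

## 2. Correlated problems

For a fixed number $m\ge1$ of constraints we consider

$$
\begin{aligned}
\text{maximize}\quad &\sum_{j=1}^n p_jx_j\\
\text{subject to}\quad &\sum_{j=1}^n w_{ij}x_j\le c_i,\qquad i=1,\dots,m,\\
&x\in S.
\end{aligned}\tag{1}
$$

The family $S\subseteq\{0,1\}^n$ is arbitrary, but it is fixed before the coefficients are drawn. The ordinary Knapsack Problem has $m=1$ and $S=\{0,1\}^n$. One may also let $S$ describe cardinality constraints, or the paths, trees or matchings of a graph.

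Put $d=m+1$ and $v_j=(p_j,-w_{1j},\dots,-w_{mj})$. The *state* of $x$ is $V(x)=\sum_jx_jv_j$. A vector $u$ *dominates* $u'$ if $u\ge u'$ in every coordinate and $u\ne u'$. We write $P(S)$ for the set of undominated vectors in $\{V(x):x\in S\}$. An *antichain* is a finite set in which no vector dominates another. Distances are measured in the maximum norm.

An *analytic type* is a map $\gamma=(p,w_1,\dots,w_m)$ from a cube $[0,1]^l$ to $[0,1]^d$ which is real analytic on a neighbourhood of the cube and has no constant coordinate. Item $j$ receives the coefficients $\gamma(t_j)$. The parameters $t_1,\dots,t_n$ are independent, and their densities are bounded by $\phi$. The densities may be chosen by an adversary and may differ between items. The case $l=1$ is allowed, so a single random number may determine all $d$ coefficients of an item.

To cover integer data, we also consider instances *rounded with range $R$*. Here the coefficients of item $j$ belong to $\{0,1/R,\dots,1\}$, depend only on $t_j$, and differ from $\gamma(t_j)$ by at most $3/\sqrt R$. This tolerance includes ordinary rounding.

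We call $\gamma$ *strongly correlated* if there are multipliers $\lambda_0,\dots,\lambda_m\ge0$, not all zero, and a real number $k$ such that

$$
\lambda_0p(t)=\sum_{i=1}^m\lambda_iw_i(t)+k\qquad\text{for all }t.\tag{2}
$$

For $m=1$ both multipliers must be positive, since neither coordinate is constant.

**Theorem 1.** *Let $\gamma$ be an analytic type.*

*(a) If $\gamma$ is not strongly correlated, then for every $q\ge1$ there is a constant $C=C(\gamma,q)$ such that*

$$
\mathbb E\,|P(S)|^q\le C(n\phi)^C
$$

*for all $n$, all densities bounded by $\phi$, and all $S$. The same bound holds for rounded instances of every range.*

*(b) If $\gamma$ is strongly correlated, the parameters are uniform, and the coefficients are unrounded, then $|P(\{0,1\}^n)|\ge2^{c\sqrt n}$ with probability tending to one, where $c=c(\gamma)>0$.*

## 3. Counting undominated states

In this section $v_1,\dots,v_n$ are arbitrary independent random vectors in $[-1,1]^d$. The coordinates of a single vector may depend on each other in any way.

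The *$\delta$-cell* with index $a\in\mathbb Z^d$ is $\delta(a+[0,1)^d)$. We need two elementary properties of antichains.

**Theorem 2.** *Let $\Gamma\subset\mathbb R^d$ be an antichain.*

*(a) If all coordinates of $u$ are at least $1$, then for every $z$ the set $\{\tau\in\mathbb R:\operatorname{dist}(z+\tau u,\Gamma)\le\delta\}$ has diameter at most $2\delta$.*

*(b) If $\Gamma\subset[-n,n]^d$ and $\delta\le1$, then $\Gamma$ meets at most $d(4n/\delta)^{d-1}$ of the $\delta$-cells.*

**Proof.** Suppose two values of $\tau$ in (a) differ by more than $2\delta$. Then one of the corresponding points of $\Gamma$ exceeds the other in every coordinate, which is impossible.

In (b), each coordinate of a cell index takes at most $2n/\delta+2\le4n/\delta$ values. The indices therefore lie on at most $d(4n/\delta)^{d-1}$ lines parallel to $(1,\dots,1)$. Given two cells on such a line, every point of the higher one dominates every point of the lower one. So each line contributes at most one cell. □

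Fix an integer $s\ge1$. Take independent copies $v_j^{(1)},\dots,v_j^{(2s)}$ of $v_j$, and define

$$
Z_j=\sum_{i=1}^s\bigl(v_j^{(2i-1)}-v_j^{(2i)}\bigr),\qquad
h(\delta)=\max_j\,\sup_\Gamma\,\Pr[\operatorname{dist}(Z_j,\Gamma)\le\delta],\tag{3}
$$

where $\Gamma$ ranges over all antichains. We use $Z_j$ because $v_j$ itself may always lie close to an antichain. This happens whenever the profit is a continuous increasing function of the weight.

Let $N_\delta(S)$ be the number of $\delta$-cells that meet $P(S)$. For fixed $q\ge1$, put

$$
\nu(\delta)=\max_{S\subseteq\{0,1\}^n}\bigl(\mathbb E\,N_\delta(S)^q\bigr)^{1/q}.
$$

The central step shows that halving a sufficiently fine grid hardly increases $\nu$. Conditioning on all items except one where two solutions differ is an idea from the isolation lemma [9], also used in [3]. Grids are used in [8,14]. The passage to repeated convolutions is borrowed from harmonic analysis on curved sets [13].

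**Theorem 3.** *For every $\delta>0$,*

$$
\nu(\delta/2)\le\Bigl(1+2^{2d+1}\,n\,h\bigl((2s+1)\delta\bigr)^{1/(2sq)}\Bigr)\nu(\delta).\tag{4}
$$

**Proof.** Call a $\delta$-cell *crowded* if it contains at least two vectors of $P(S)$. An occupied cell that is not crowded contains exactly one occupied $\delta/2$-cell, while a crowded cell contains at most $2^d$.

For each $j$ define

$$
S_j^0=\{x\in S:x_j=0\},\qquad S_j^1=\{y-e_j:y\in S,\ y_j=1\},
$$

where $e_j$ is the $j$th unit vector. Let $A_j$ and $B_j$ be the index sets of the $\delta$-cells that meet $P(S_j^0)$ and $P(S_j^1)$, respectively. Neither set depends on $v_j$.

Suppose the cell with index $a$ contains distinct states $V(x),V(y)\in P(S)$. After possibly exchanging $x$ and $y$, there is an index $j$ with $x_j=0$ and $y_j=1$. A state that is undominated in $S$ remains undominated in any subfamily containing its solution. Hence $V(x)\in P(S_j^0)$ and $V(y)-v_j\in P(S_j^1)$. Thus $a\in A_j$, and the index $b\in B_j$ of the cell containing $V(y)-v_j$ satisfies $\|a-b-v_j/\delta\|<1$. Writing

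$$
X_j=\bigl|\{(a,b)\in A_j\times B_j:\|a-b-v_j/\delta\|<1\}\bigr|,
$$

we obtain

$$
N_{\delta/2}(S)\le N_\delta(S)+2^d\sum_{j=1}^nX_j.\tag{5}
$$

Fix $j$ and condition on all the other items. We may assume that $A_j$ and $B_j$ are nonempty, since otherwise $X_j=0$. Put $D=\max\{|A_j|,|B_j|\}$, and let $K$ be the $A_j\times B_j$ matrix

$$
K_{ab}=\Pr[\|a-b-v_j/\delta\|<1].
$$

The conditional expectation of $X_j$ is the sum of the entries of $K$. This sum is at most $\rho D$, where $\rho$ is the largest singular value of $K$.

The number $\rho^{2s}$ is an eigenvalue of the nonnegative matrix $(KK^T)^s$, so it is at most the largest row sum of that matrix. By independence of the copies, the sum of row $a_0$ equals the expected number of sequences $b_1,a_1,\dots,b_s,a_s$, with $b_i\in B_j$ and $a_i\in A_j$, such that

$$
\|a_{i-1}-b_i-v_j^{(2i-1)}/\delta\|<1,\qquad
\|a_i-b_i-v_j^{(2i)}/\delta\|<1,\qquad i=1,\dots,s.\tag{6}
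$$

An open cube of side $2$ contains at most $2^d$ integer points. For any values of the copies there are therefore at most $2^{2sd}$ such sequences.

If there is such a sequence, then (6) telescopes to $\|\delta(a_0-a_s)-Z_j\|<2s\delta$. Moreover, $\delta a_s$ is within $\delta$ of a point of $P(S_j^0)$. Hence $Z_j$ is within $(2s+1)\delta$ of the set $\delta a_0-P(S_j^0)$. This set is an antichain, and it is fixed by the conditioning. With $\bar h=h((2s+1)\delta)$ we get

$$
\rho^{2s}\le2^{2sd}\,\bar h.
$$

The conditional expectation of $X_j$ is thus at most $2^dD\,\bar h^{1/(2s)}$. Since $X_j\le2^dD$ always holds, the conditional expectation of $X_j^q$ is at most $(2^dD)^q\,\bar h^{1/(2s)}$.

We now remove the conditioning. As $D\le N_\delta(S_j^0)+N_\delta(S_j^1)$, we have

$$
(\mathbb E X_j^q)^{1/q}\le2^{d+1}\,\bar h^{1/(2sq)}\,\nu(\delta).
$$

Apply Minkowski's inequality to (5) and maximize over $S$. □

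As the grid is repeatedly halved, $N_\delta(S)$ increases to $|P(S)|$. Starting from any $\delta_0\le1$, Theorems 2(b) and 3 therefore give

$$
\bigl(\mathbb E|P(S)|^q\bigr)^{1/q}
\le d\Bigl(\frac{4n}{\delta_0}\Bigr)^{d-1}
\exp\Bigl(2^{2d+1}n\sum_{i\ge0}h\bigl((2s+1)2^{-i}\delta_0\bigr)^{1/(2sq)}\Bigr).\tag{7}
$$

If all $v_j$ lie in $R^{-1}\mathbb Z^d$, then $N_\delta(S)=|P(S)|$ as soon as $\delta\le1/R$. In that case the sum in (7) needs only the terms with $2^{-i}\delta_0>1/R$.

**Theorem 4.** *Suppose that $h(\delta)\le H\delta^\alpha$ for all $\delta>0$, where $H\ge1$ and $\alpha>0$. Then for every $S$,*

$$
\bigl(\mathbb E|P(S)|^q\bigr)^{1/q}\le C\bigl(n^{1+2sq/\alpha}H^{1/\alpha}\bigr)^{d-1},
$$

*where $C$ depends only on $d,s,q,\alpha$. If all $v_j$ lie in $R^{-1}\mathbb Z^d$, the hypothesis is needed only for $\delta\ge1/R$.*

**Proof.** Take $\delta_0=(Hn^{2sq})^{-1/\alpha}$. The argument of the exponential in (7) is then at most

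$$
2^{2d+1}\sum_{i\ge0}\bigl((2s+1)2^{-i}\bigr)^{\alpha/(2sq)},
$$

which is a constant. □

## 4. Analytic correlation

To apply Theorem 4 we must show that $Z_j$ cannot concentrate on a set of small volume. The following estimate is of a known kind, see [13]. We include a proof for completeness.

**Theorem 5.** *Let $G:[0,1]^N\to\mathbb R^r$ be analytic on a neighbourhood of the cube, and suppose that its derivative has rank $r$ at some point. There are constants $C,\alpha>0$ such that*

$$
\operatorname{vol}G^{-1}(E)\le C(\operatorname{vol}E)^\alpha
$$

*for every Borel set $E\subseteq\mathbb R^r$.*

**Proof.** Number the variables so that the minor $J$ formed by the first $r$ columns of $DG$ is not identically zero. We first show that for some $\beta>0$,

$$
\operatorname{vol}\{t\in[0,1]^N:|J(t)|\le\eta\}\le C\eta^\beta,\qquad0<\eta\le1.\tag{8}
$$

We use the one-dimensional sublevel estimate [5]: if $|F^{(i)}|\ge1$ on an interval, with $i\ge1$, then the part of the interval where $|F|\le\eta$ has length at most $C_i\eta^{1/i}$. By analyticity, at each point either $J$ or a directional derivative of $J$ of some order is nonzero. It stays bounded away from zero on a small ball. In the first case the estimate on that ball is trivial. In the second case we apply the sublevel estimate to the chords in that direction and integrate. Finitely many balls cover the cube, which proves (8).

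Define $\Phi(t)=(G(t),t_{r+1},\dots,t_N)$, whose Jacobian determinant is $J$. Divide the cube into $O(\eta^{-N})$ subcubes of side at most $c\eta$, where $c>0$ is a small constant depending on $G$.

Suppose a subcube contains a point $t^0$ with $|J(t^0)|>\eta$. Then $\|D\Phi(t^0)^{-1}\|=O(1/\eta)$. The second derivatives of $\Phi$ are bounded, so for small enough $c$ we have, throughout the subcube,

$$
\|D\Phi(t^0)^{-1}D\Phi(t)-I\|\le\tfrac12,\qquad |J(t)|\ge\eta/2.
$$

The first inequality makes $\Phi$ injective on the subcube. By the second and a change of variables, the subcube contributes at most $2\operatorname{vol}(E)/\eta$ to the volume of $G^{-1}(E)$.

All other subcubes lie in the set in (8). Hence

$$
\operatorname{vol}G^{-1}(E)=O\bigl(\eta^\beta+\eta^{-N-1}\operatorname{vol}E\bigr).
$$

If $0<\operatorname{vol}E\le1$, take $\eta=(\operatorname{vol}E)^{1/(N+2)}$. If $\operatorname{vol}E=0$, let $\eta\to0$. If $\operatorname{vol}E>1$, there is nothing to prove. □

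**Proof of Theorem 1(a).** Put $g=(p,-w_1,\dots,-w_m)$. Let $U$ be the linear span of the differences $g(t)-g(t')$, and let $r=\dim U$.

The space $U$ contains a vector with all coordinates positive. Otherwise we could separate $U$ from the open positive orthant and obtain a nonzero $\lambda\ge0$ orthogonal to $U$. Then $\lambda\cdot g$ would be constant, which is relation (2). We may thus fix $u\in U$ with all coordinates at least $1$.

Take $s=d$. For unrounded data, $Z_j$ is the value of

$$
G(t^{(1)},\dots,t^{(2d)})=\sum_{i=1}^d\bigl(g(t^{(2i-1)})-g(t^{(2i)})\bigr)
$$

at a random point with density at most $\phi^{2d}$. The map $G$ takes its values in $U\cap[-d,d]^d$.

The partial derivatives of $g$, taken at all points of the cube, span $U$. Indeed they lie in $U$, and a linear functional that annihilates all of them is constant on the image of $g$. Choose $r$ linearly independent partial derivatives, and use the points where they are taken as $t^{(1)},\dots,t^{(r)}$. At such a point, $G$ has rank $r$ as a map into $U$. So Theorem 5 applies.

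Let $\Gamma$ be an antichain and put

$$
E=\{z\in U\cap[-d,d]^d:\operatorname{dist}(z,\Gamma)\le\delta\}.
$$

Applying Theorem 2(a) on each line parallel to $u$ shows that $E$ has $r$-dimensional volume $O(\delta)$, uniformly in $\Gamma$. Therefore

$$
h(\delta)\le C\phi^{2d}\delta^\alpha,
$$

with $C$ and $\alpha$ depending only on $\gamma$. Theorem 4 gives the bound for unrounded data.

Rounding with range $R$ moves $Z_j$ by at most $6d/\sqrt R$, which is at most $6d\sqrt\delta$ when $\delta\ge1/R$. For $1/R\le\delta\le1$, the rounded items consequently satisfy

$$
h(\delta)\le C\phi^{2d}(\delta+6d\sqrt\delta)^\alpha\le C'\phi^{2d}\delta^{\alpha/2}.
$$

With $C'\ge1$, the final bound also holds for $\delta>1$. The second part of Theorem 4 completes the proof. □

The proof estimates each $Z_j$ separately. Theorem 1(a) therefore remains true if the items have different analytic types from a fixed finite list, none of them strongly correlated.

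## 5. Strongly correlated problems

Under relation (2), a solution can be dominated only by one with a different number of items. The cardinality argument used in [11] then protects many solutions at once.

**Proof of Theorem 1(b).** The level sets of a nonconstant analytic function have measure zero. Almost surely, then, the states of any two distinct solutions differ in every coordinate. Write $|x|=\sum_jx_j$. If $V(y)$ dominates $V(x)$, relation (2) gives

$$
k(|y|-|x|)=\lambda\cdot\bigl(V(y)-V(x)\bigr)>0.\tag{9}
$$

For $k=0$, all $2^n$ states are therefore undominated.

For $k>0$, put $a_j=w_{1j}$ and order the items by increasing $a_j$. For $k<0$, put $a_j=p_j$ and order them by decreasing $a_j$. In either case there is an $\varepsilon>0$, depending only on $\gamma$, such that a random item has $a_j\ge\varepsilon$ with probability at least $2\varepsilon$. With probability tending to one, at least $\varepsilon n$ items have this property.

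Let $\mu=\lfloor\varepsilon\sqrt n/3\rfloor$. For large $n$, these items contain at least $\varepsilon n/(4\mu)$ disjoint runs of $2\mu$ consecutive items. As all $a_j$ lie in $[0,1]$, the values in one of the runs differ by at most $4\mu/(\varepsilon n)$.

Let $x$ consist of all items preceding that run together with any $\mu$ items of the run, and put $b=|x|$. Then

$$
\Bigl|\sum_ja_jx_j-\sum_{j=1}^ba_j\Bigr|\le\frac{4\mu^2}{\varepsilon n}<\varepsilon.\tag{10}
$$

Items $b$ and $b+1$ belong to the run, so $a_b,a_{b+1}\ge\varepsilon$.

If $k>0$, then by (9) a solution dominating $x$ has at least $b+1$ items. Its first weight is at least $\sum_{j\le b+1}a_j$, which by (10) exceeds that of $x$. If $k<0$, a solution dominating $x$ has at most $b-1$ items. Its profit is at most $\sum_{j\le b-1}a_j$, which by (10) is less than that of $x$. Both conclusions contradict dominance. We have thus found $\binom{2\mu}{\mu}\ge2^\mu$ distinct undominated states. □

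## 6. Concave and convex profits

We now take $m=1$ and unrounded data. The weights $w_j\in[0,1]$ are independent with densities at most $\phi$, and $p_j=f(w_j)$. The function $f:[0,1]\to[0,1]$ is continuously differentiable and either concave or convex. It need not be analytic. We measure its departure from linearity by

$$
\omega(\tau)=\min_{0\le t\le1-\tau}|f'(t+\tau)-f'(t)|,\qquad0<\tau\le1.
$$

Since $f'$ is monotone, $\omega$ is nondecreasing.

Suppose that $\omega$ is positive, and take $s=1$ in (3). Then $Z_j=(f(t)-f(t'),\,t'-t)$, where $t$ and $t'$ are independent copies of $w_j$. This map is injective on $t\ne t'$, because $f'$ is strictly monotone. Its Jacobian has absolute value $|f'(t)-f'(t')|$. The density of $Z_j$ at $(z_1,z_2)$ is therefore at most

$$
\phi^2/\omega(|z_2|).\tag{11}
$$

We also have $\Pr[|t-t'|\le\tau]\le2\phi\tau$. Finally, Theorem 2(a) with $u=(1,1)$ shows that for every antichain $\Gamma$ and every $a>0$,

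$$
\operatorname{area}\{z\in[-a,a]^2:\operatorname{dist}(z,\Gamma)\le\delta\}\le8a\delta.\tag{12}
$$

**Theorem 6.** *Suppose that $|f'|\le L$ and $\omega(\tau)\ge\kappa\tau$ for all $\tau$, where $0<\kappa\le1\le L$. Then for every $S$,*

$$
\mathbb E|P(S)|=O\Bigl(\frac{n^3\phi^2}{\kappa}\log\frac{2n\phi}{\kappa}\Bigr),
$$

*with a constant depending only on $L$. The condition on $\omega$ holds in particular when $|f''|\ge\kappa$.*

**Proof.** The values of $Z_j$ with $2^{-i-1}<|z_2|\le2^{-i}$ lie in the square $[-L2^{-i},L2^{-i}]^2$. By (11) and (12), they contribute at most $16L\phi^2\delta/\kappa$ to the probability in (3). We sum over those $i\ge0$ with $2^{-i}>\delta$, and add $2\phi\delta$ for the event $|z_2|\le\delta$. This gives

$$
h(\delta)=O\bigl(\phi^2\kappa^{-1}\delta\log(2+1/\delta)\bigr).
$$

Put $Q=2n^2\phi^2/\kappa$ and $\delta_0=1/(Q\log_2Q)$. Then

$$
n\,h(3\cdot2^{-i}\delta_0)^{1/2}=O\bigl(2^{-i/2}\sqrt{i+1}\bigr).
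$$

These terms have a bounded sum. So (7), with $d=2$ and $s=q=1$, yields $\mathbb E|P(S)|=O(n/\delta_0)$. □

Curvature thus plays the role that the width of the noise plays in [1]. For functions of positive slope we can say exactly how much curvature is needed.

**Theorem 7.** *Suppose that $f'\ge a>0$. The following statements are equivalent.*

*(i) There is a constant $C$ such that $\mathbb E|P(S)|\le C(n\phi)^C$ for all $n$, all $S$, and all densities bounded by $\phi$.*

*(ii) There are constants $\kappa,b>0$ such that $\omega(\tau)\ge\kappa\tau^b$ for all $0<\tau\le1$.*

**Proof.** Assume (ii). By (11) and (12),

$$
h(\delta)\le2\phi\tau+\frac{8\phi^2\delta}{\kappa\tau^b}.
$$

For $\delta\le1$, choose $\tau=\delta^{1/(b+1)}$. Theorem 4 then gives (i).

For the converse, choose an interval of length $\tau$ on which $f'$ varies by $\omega=\omega(\tau)$. Let all weights be uniform on this interval, so that $\phi=1/\tau$. Let $n$ be even and take $S=\{x:|x|=n/2\}$.

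On the interval, $f$ is within $\tau\omega$ of an affine function of slope at least $a$. All solutions have $n/2$ items. Hence, if one state dominates another, their weights differ by at most $n\tau\omega/a$.

Fix $\xi>n\tau\omega/a$ and divide the weight axis into intervals of length $\xi$. Let $Y$ be the number of intervals containing the weight of a solution. Each such interval, or its left neighbour, contains the weight of an undominated state. Thus $|P(S)|\ge Y/2$.

Let $T$ be the number of ordered pairs of solutions whose weights fall in the same interval. The Cauchy–Schwarz inequality gives $Y\ge|S|^2/T$. Two distinct solutions fall in the same interval with probability at most $2\xi/\tau$, as one sees by conditioning on all weights except one where they differ. So $\mathbb ET\le|S|+2|S|^2\xi/\tau$. Using Jensen's inequality and letting $\xi$ decrease to $n\tau\omega/a$, we obtain

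$$
\mathbb E|P(S)|\ge\frac12\Bigl(\frac1{|S|}+\frac{2n\,\omega(\tau)}a\Bigr)^{-1}.\tag{13}
$$

Take $n=2\lceil1/\tau\rceil$, so that $|S|\ge2^{1/\tau}$. If (i) holds, then (13) forces $\omega(\tau)\ge\tau^b$ for some $b$ and all small $\tau$. Since $\omega$ is nondecreasing, (ii) follows. □

Inequality (13) also shows that the power of $1/\kappa$ in Theorem 6 cannot be lowered. Take $f(t)=t-\kappa t^2/2$ with $\kappa\le1/2$, and take $\tau=1$. Then $\mathbb E|P(S)|\ge1/(10n\kappa)$ for every even $n\ge2\log_2(1/\kappa)$.

## 7. Dynamic programming

For $S=\{0,1\}^n$, the algorithm of Nemhauser and Ullmann [10] reads as follows.

**Algorithm** *states*

1. $\mathcal L\leftarrow\{0\}$.
2. For $j\leftarrow1$ to $n$, replace $\mathcal L$ by the undominated vectors of $\mathcal L\cup(\mathcal L+v_j)$.
3. Return a state of largest profit among those in $\mathcal L$ that respect the capacities.

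**Corollary 8.** *Under the assumptions of Theorem 1(a), Algorithm states solves (1) with $S=\{0,1\}^n$ in an expected number of arithmetic operations that is polynomial in $n$ and $\phi$. Under the assumptions of Theorem 6, this number is $O(n^4\phi^2\kappa^{-1}\log(2n\phi/\kappa))$. In both cases the capacities may be chosen after the items are known.*

**Proof.** After iteration $j$, the list is $P(\{0,1\}^j\times\{0\}^{n-j})$, which does not depend on the capacities. An iteration takes $O(|\mathcal L|^2)$ operations by pairwise comparison, so Theorem 1(a) with $q=2$ applies. For $m=1$, merging sorted lists takes $O(|\mathcal L|)$ operations, so Theorem 6 applies. A solution vector is recovered by storing a predecessor with each state. □

The circle instances of [12] have independent weights, uniform in $\{1,\dots,R\}$. Their profits are $\frac23\sqrt{4R^2-(w_j-2R)^2}$, rounded to an integer.

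**Corollary 9.** *Algorithm states solves the circle instances in $n^{O(1)}$ expected arithmetic operations, uniformly in $R$ and the capacity.*

**Proof.** Consider the analytic type

$$
\gamma(t)=\bigl(\tfrac23\sin(\pi t/3),\ 1-\cos(\pi t/3)\bigr).
$$

It traces an arc of an ellipse, so it is not strongly correlated. Give $t$ the density $\frac{2\pi}3\sin(\pi t/3)<2$ on $[0,1]$. Then $W=2R(1-\cos(\pi t/3))$ is uniform on $[0,R]$, and $\lceil W\rceil$ has the required distribution.

The function $w\mapsto\frac23\sqrt{4Rw-w^2}$ is concave and increasing on $[0,R]$, and it vanishes at $0$. Replacing $W$ by $\lceil W\rceil$ and then rounding the profit therefore changes the profit by at most $\frac43\sqrt R+1$. After division by $2R$, we have an instance of type $\gamma$ rounded with range $2R$. Apply Corollary 8. □

For a general family $S$ it may be difficult to list $P(S)$, even when this set is small. The next theorem shows that a pseudopolynomial algorithm suffices. It extends the rounding principle of Beier and Vöcking [3] to correlated coefficients.

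**Theorem 10.** *Let $\gamma$ be an analytic type that is not strongly correlated. Fix $S$ and capacities $c_i\ge0$, and draw an unrounded instance. There is a constant $C=C(\gamma)$ such that, for every $0<\varepsilon<1$, the following holds with probability at least $1-\varepsilon$: changing every profit and weight by at most $\delta=(\varepsilon/(2n\phi))^C$, in any way, leaves the set of optimal solutions of (1) unchanged.*

**Proof.** Put $\Delta=n\delta$ and $S_{j,b}=\{x\in S:x_j=b\}$. Consider the following two events.

(A) In none of the families $S_{j,b}$ does a nonzero solution with an undominated state have its $i$th weight within $\Delta$ of $c_i$, for any $i$.

(B) Whenever both $S_{j,0}$ and $S_{j,1}$ contain feasible solutions, their optimal values differ by more than $2\Delta$.

By Theorem 5 with $r=1$, any one coefficient of an item falls in a given interval of length $4\Delta$ with probability $O(\phi\Delta^\alpha)$.

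A solution violating (A) contains some item $j'$. Removing that item gives an undominated state of a fixed family whose states do not depend on $v_{j'}$. Given the other items, each such state confines $w_{ij'}$ to one interval of length $2\Delta$. Likewise, the optimal value in $S_{j,0}$ does not depend on $v_j$, while the optimal value in $S_{j,1}$ is $p_j$ plus the profit of a state in $P(S_j^1)$. So if (B) fails at $j$, then $p_j$ lies in one of $|P(S_j^1)|$ intervals of length $4\Delta$ determined by the other items. By Theorem 1(a) and a union bound, (A) or (B) fails with probability at most $(2n\phi)^{O(1)}\Delta^\alpha$. This is at most $\varepsilon$ when $C$ is large.

Assume that both events hold. If the original instance is feasible, then by (B) it has a unique optimal solution $x^*$. The state of $x^*$ is undominated, so by (A) this solution remains feasible after the change. The zero solution, if it belongs to $S$, is feasible in any case.

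Now let $y$ be feasible for the changed instance, and fix any $j$. In the original data, the state of $y$ equals or is dominated by an undominated state $V(y')$ of $S_{j,y_j}$. The weights of $y'$ are at most $c_i+\Delta$, so by (A) the solution $y'$ is feasible for the original instance. In particular, an infeasible instance remains infeasible.

If $y\ne x^*$, choose $j$ with $y_j\ne x_j^*$. By (B), the original profit of $y'$, and hence that of $y$, is more than $2\Delta$ below the profit of $x^*$. The change moves each total profit by at most $\Delta$, so $x^*$ is still strictly better than $y$. □

Consequently, if (1) has a pseudopolynomial algorithm for the families $S$ in question, we may run it on the leading $O(\log(2n\phi/\varepsilon))$ bits of the coefficients. It then returns the exact optimum with probability at least $1-\varepsilon$, in time polynomial in $n$, $\phi$ and $1/\varepsilon$.

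## 8. Conclusion

For independent items of a fixed analytic type, even perfect correlation leaves only polynomially many undominated states in expectation, unless a linear relation (2) holds. With one constraint, the exceptional types are exactly those for which the surrogate relaxation of [11] produces a Subset-sum Problem. Within this model, the special treatment given to these problems is thus aimed at the only cases where dominance alone fails.

The lower bound in Theorem 1(b) concerns the number of undominated states. It applies to algorithms that list those states, and it is not a lower bound for all algorithms. The upper bounds need randomness in every criterion, so they complement the results of [1,4,8,14], where one criterion may be arbitrary.

The exponent in Theorem 1(a) depends on the type and has not been optimized. We also do not know whether the factor $n^3$ in Theorem 6 can be lowered to the factor $n^2$ known for independent noise.
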